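# Training Instabilities Have a Finite Flattening Capacity in Output Layers with Whitened Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Training instabilities are usually thought to end by flattening: oscillations lower the curvature until the sharpness returns to $2/\eta$. We prove that this mechanism can saturate, and that gradient descent (GD) need not diverge when it does.

We study the affine output layer of a network with whitened features, trained on the squared loss with centered labels from a small initial bias. The features are frozen, or come from an arbitrary trained backbone if the weight decay is at least a fixed fraction of the feature variance. In units of $1/\eta$, let $2+\mu$ bound the initial and fitted curvatures of the layer, and let $\kappa$ be the relaxation rate of its weights. Suppose $\kappa\le\mu$, with $\mu$ below a small dimension-free constant. Then the layer stays bounded forever, and its instabilities lower the curvature by at most $O(\mu^2/\kappa)$, *summed over all eigenvalues*. Hence all but $O(\mu/\kappa)$ of the directions whose fitted curvature exceeds $2+\mu/2$ remain permanently unstable.

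For frozen features and an isotropic target, with non-integer $\mu/\kappa$ and dimension $k$ fixed and $\kappa$ small, almost every admissible initialization flattens exactly $\min(k,\lceil\mu/\kappa\rceil)$ directions. For general smooth losses, we prove a related budget in the same near-threshold limit, for trajectories that stay near a minimum with nondegenerate cubic coupling.

**Keywords:** Training Instabilities · Flatness Bias · Edge of Stability · Eigenvector Rotation · Gradient Descent

## 1. Introduction

On a quadratic loss, GD diverges once the sharpness exceeds $2/\eta$. On neural networks it usually does not [2]. The standard explanation is that oscillations along sharp directions push the parameters toward lower curvature [3]. The central flow applies this explanation to any number of unstable directions, holding every eigenvalue at or below $2/\eta$ [4].

Wang and Roberts [1] give a geometric version of this account. They observe that the leading Hessian eigenvectors rotate during an instability, and conjecture that rotation resolves the instability by finding a flatter orientation. They then derive an accumulating flatness bias within a stochastic model of the curvature.

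Their conjecture links two effects that could come apart. An oscillation can be kept from growing by lowering the sharp eigenvalues. It can also be kept from growing by turning the sharp eigenvectors away from it. We ask how much of the first effect actual GD delivers when the second is available.

Sec. 3 answers this for an output layer with whitened features, under the squared loss and a small but fixed instability surplus. Theorem 3.2 bounds the total flattening independently of the dimension, and shows that the layer remains bounded however many unstable directions are left. The result is non-asymptotic and holds for all time. With frozen features and enough unstable directions, the edge-of-stability picture therefore fails permanently. Both the iterates and their time averages stay above the threshold, and the excess loss can be smaller than that of every stable point by an arbitrarily large factor.

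Sec. 4 shows that the order of the bound is optimal, by counting the flattened directions exactly for isotropic targets near the threshold. Sec. 5 proves a conditional, asymptotic version of the limitation for general smooth losses.

## 2. Background

**Gradient descent and the instability surplus.** GD iterates $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. We write $H_t$ for the Hessian in all trained parameters, assumed to exist, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Following [1], we call $\lambda_1(\eta H_t)-2$ the *instability surplus*.

**Self-stabilization and the central flow.** An oscillation of size $a$ along the leading eigenvector adds $\tfrac12a^2\nabla\lambda_1$ to the averaged gradient [3]. The central flow models the time-averaged trajectory as gradient flow constrained to the *stable set* $\{\lambda_1\le2/\eta\}$ [4, 8]. Its perturbative derivations fix the dimension and let the forces along the valley tend to zero [5, 7]. Our main estimates are uniform in both quantities.

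**Notation.** We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $a_+=\max(a,0)$. A scalar added to a matrix means that multiple of the identity.

**Related work.** App. A compares our results with earlier work and credits the proof techniques.

## 3. The Finite Capacity of the Flatness Bias

### 3.1 Problem setting

Consider a network $f(z)=W(h_\varphi(z)+b)$ with weights $W\in\mathbb R^{p\times k}$ and bias $b\in\mathbb R^k$. The backbone $h_\varphi$ may have any depth and nonlinearity. It ends in a whitening layer, as in decorrelated batch normalization [14]. With $\mathbb E$ the average over the training set and weight decay $\nu\ge0$, the loss is
$$\mathcal L=\tfrac12\mathbb E|f(z)-y|^2+\tfrac\nu2\big(\|W\|_F^2+|b|^2\big),$$
plus any penalty on $\varphi$. If $\mathbb Ey=0$, $\mathbb Eh_\varphi=0$ and $\mathbb Eh_\varphi h_\varphi^\top=\sigma^2I$, then, up to a function of $\varphi$,
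$$\mathcal L=\tfrac12|Wb|^2+\tfrac\nu2|b|^2+\tfrac{\sigma^2+\nu}{2}\|W-W^*(\varphi)\|_F^2,\qquad W^*(\varphi)=\frac{\mathbb E[yh_\varphi^\top]}{\sigma^2+\nu}.$$

From now on we absorb a factor $\sqrt\eta$ into $W$ and $W^*$, and set
$$x=\sqrt\eta\,b,\qquad\kappa=\eta(\sigma^2+\nu),\qquad\omega=\eta\nu,\qquad\rho=1-\kappa.$$
With $K_t=W_t^\top W_t$ and $W_t^*=W^*(\varphi_t)$, GD acts on the output layer exactly as
$$x_{t+1}=(I-K_t-\omega)x_t,\qquad W_{t+1}=\rho W_t+\kappa W_t^*-W_tx_tx_t^\top.\tag{1}$$
The bias block of $\eta H_t$ is $K_t+\omega$. Fitting the data pulls $W_t$ toward $W_t^*$, which from a small initialization produces progressive sharpening. The last term of (1) is the flattening force.

**Condition 3.1 (Standing conditions).** Let $\mu>0$ and $\vartheta\in(0,1]$.

- **(C1)** *Whitened features:* the labels and features are centered, and the features have covariance $\sigma^2I$ with $\sigma>0$.
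- **(C2)** *Bounded surplus:* $\|W_t^*\|^2\le2+\mu$ for all $t$.
- **(C3)** *Initialization:* $\|W_0\|^2\le2+\mu$ and $|x_0|\le\mu+\kappa$.
- **(C4)** *Backbone:* either $\varphi$ is frozen, or $\omega\ge\vartheta\kappa$ and the sequence $\varphi_t$ is arbitrary.

By Cauchy–Schwarz, (C2) holds for every backbone if $\eta\sigma^2\|\mathbb Eyy^\top\|\le(2+\mu)(\sigma^2+\nu)^2$. We assume nothing about rank, eigengaps or the number of unstable directions.

To isolate the effect of the instability, we compare with the layer trained on the same features with its bias held at zero:
$$\hat W_0=W_0,\qquad\hat W_{t+1}=\rho\hat W_t+\kappa W_t^*,\qquad\hat K_t=\hat W_t^\top\hat W_t.$$
For frozen features, $\hat W_t$ converges to the minimizer $W^*$. We define the **total flattening**
$$\mathcal F_t=\sum_{i=1}^k\big(\lambda_i(\hat K_t)-\lambda_i(\eta H_t)\big)_+.$$

### 3.2 Containment without flattening

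**Theorem 3.2 (Finite capacity).** There are constants $\delta_0,C>0$ with the following property. They are absolute for frozen features and depend only on $\vartheta$ otherwise. Under Cond. 3.1 with $\mu+\kappa\le\delta_0$:

(i) **Containment:** $\|W_t\|^2\le2+\mu$ and $|x_t|\le C(\mu+\kappa)$ for all $t$.

(ii) **Capacity:** for all $t$,
$$\mathcal F_t\le3\|W_t-\hat W_t\|_1\le C(\mu+\kappa)^2\min(t,1/\kappa).$$

(iii) **Flattening requires a surplus:** with $s=\limsup_t(\lambda_1(\eta H_t)-2)_+$,
$$\limsup_t\mathcal F_t\le C\big(s^2/\kappa+\mu+\kappa\big).$$

Proof in App. B. By (iii), a trajectory that settles at the threshold sustains only $O(\mu+\kappa)$ flattening, enough for a constant number of directions of surplus $\mu$. Flattening more directions requires a surplus that persists.

**Corollary 3.3 (Permanent instability).** In the setting of Theorem 3.2, let $\kappa\le\mu$, and suppose $\lambda_m(\hat K_t)\ge2+\mu/2$ for all large $t$. With constants $C,c>0$ of the same kind:

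(a) For all large $t$, at least $m-C\mu/\kappa$ eigenvalues of $\eta H_t$ exceed $2+\mu/4$. For frozen features, this also holds at every convex combination of sufficiently late iterates.

(b) If $m\ge C$, then $s\ge c\min(\mu,\sqrt{\kappa\mu m})$.

(c) For frozen features, $\limsup_t\eta^2(\mathcal L(\theta_t)-\min\mathcal L)\le C\mu^2$. Every point of the stable set has $\eta^2(\mathcal L-\min\mathcal L)\ge c\kappa m\mu^2$.

Proof in App. B. At fixed $\mu$ and $\kappa$, the number $m$ can grow without limit. The fraction of these $m$ directions that GD returns to the threshold then tends to zero. The central flow stays in the stable set, so for frozen features it mispredicts the sharpness when $m\gg\mu/\kappa$, and the excess loss by a factor of at least order $\kappa m$.

### 3.3 The role of rotation

The proof follows the quantity
$$\Phi_t=x_t^\top(\Lambda-K_t)^{-1}x_t=\sum_i\frac{(v_{i,t}\cdot x_t)^2}{\Lambda-\lambda_i(K_t)},$$
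where $v_{i,t}$ are the eigenvectors of $K_t$ and $\Lambda$ lies slightly above its spectrum. Overshooting multiplies $\Phi_t$ by at most $1+O(\mu+\kappa)$, while the weight update subtracts a term of order $\Phi_t^2$. That update reduces $\Phi_t$ both by lowering eigenvalues and by turning eigenvectors away from $x_t$. Containment therefore does not require the eigenvalues to reach the threshold.

Removing rotation removes the limit. Take frozen features, $\nu=0$ and diagonal $W_0,W^*$, and discard the off-diagonal part of each weight update. Then (1) splits into $k$ scalar systems, each bounded by Theorem 3.2. Since $x_{i,t+1}=(1-K_{ii,t})x_{i,t}$, every coordinate that never vanishes has $\liminf_tK_{ii,t}\le2$. Thus all these directions return to the threshold when rotation is forbidden. Allowing rotation can leave almost all of them unstable.

## 4. The Exact Capacity for Isotropic Targets

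For an isotropic target near the threshold, we can count the flattened directions. Fix a non-integer $N>0$. For $1\le j\le\lceil N\rceil$, let $J_j$ be the symmetric tridiagonal matrix with diagonal $0,1,\dots,j-1$ and off-diagonal entries
$$\tfrac12\sqrt{(j-l)(2N+1-j-l)},\qquad l=1,\dots,j-1.$$
Let $\Omega_j$ be the skew-symmetric matrix that agrees with $J_j$ below the diagonal.

**Theorem 4.1 (Capacity staircase).** Fix $k\ge1$ and a non-integer $N>0$, and put $j=\min(k,\lceil N\rceil)$. Consider (1) with frozen features, $\nu=0$, $p=k$, $\mu=N\kappa$ and $W^*=\sqrt{2+\mu}\,I$. For all $\kappa\le\kappa_0(N,k)$ and Lebesgue-almost every initialization satisfying (C3):

(i) **Rigid rotation:** GD converges to a trajectory $(U^t\bar x,\,U^t\bar WU^{-t})$ with $U$ orthogonal. In a suitable orthonormal basis, $U=-\exp\big(\kappa(\Omega_j\oplus0)+O(\kappa^2)\big)$.

(ii) **Exact count:** $\bar W-W^*$ has rank $j$, and exactly $k-j$ eigenvalues of $\bar W^\top\bar W$ equal $2+\mu$. The others are $2+\kappa\lambda_i(J_j)+O(\kappa^2)<2+\mu$.

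(iii) **Total flattening:** $\displaystyle\lim_t\mathcal F_t=\sum_{l=0}^{k-1}(\mu-l\kappa)_++O(\kappa^2)$.

The error constants depend on $N$ and $k$.

Proof in App. C. For $k>N$ and large $N$, the sum in (iii) is about $\mu^2/(2\kappa)$, which matches Theorem 3.2(ii). The count has a simple origin. With $i$ directions already involved, a further direction has growth rate $\mu-i\kappa$, so the instability stops spreading at $i=\lceil\mu/\kappa\rceil$.

On the limiting trajectory, the loss and the Hessian spectrum are constant. For $j\ge2$, the $j$ flattened eigenvectors of $K_t$ rotate within a fixed subspace. This resembles the observation in [1] that individual eigenvectors change while their span persists.

Letting $\kappa\to0$, and then $N\to\infty$ with $k/N\to\chi>0$, gives the residual surplus (App. C):
$$\frac s\mu\longrightarrow\begin{cases}\sqrt{\chi(2-\chi)},&\chi<1,\\1,&\chi>1.\end{cases}\tag{2}$$
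Thus Corollary 3.3(b) also has the optimal order. Beyond $\chi=1$, the instability does not reduce the sharpness at all.

## 5. A Flattening Budget for General Losses

For a general loss, we cannot rule out escape from a minimum. We can still limit the flattening achieved by trajectories that stay nearby. Set $\eta=1$ by rescaling.

**Condition 5.1 (Near-threshold minimum).** The family $\mathcal L(\theta,\kappa)$ is $C^4$ near $(0,0)$, and $\theta=0$ is a local minimum for every small $\kappa\ge0$. The Hessian at $(0,0)$ has spectrum in $[0,2]$, with nonzero eigenspaces $X$ for the eigenvalue $2$ and $Z$ for the eigenvalue $0$.

Let $M$ and $D$ be the compressions of $\partial_\kappa\nabla^2\mathcal L(0,0)$ to $X$ and $Z$. For $z\in Z$, let $\mathcal A(z)$ be the compression of $\nabla^3\mathcal L(0,0)[z]$ to $X$. Assume
$$N:=\lambda_1(M)>0,\qquad\beta:=\min_{u\in X,\,|u|=1}|\mathcal A^*(uu^\top)|^2>0.$$

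The last condition says that the curvature along each sharp direction can be changed by moving in some flat direction. To leading order, the point $\kappa z$ has surplus $\kappa\lambda_1(M+\mathcal A(z))$ and excess loss $\tfrac12\kappa^3z^\top Dz$.

**Theorem 5.2 (Flattening budget).** Assume Cond. 5.1 and fix $s\ge0$ and $R<\infty$. Suppose that, along a sequence $\kappa\to0$, there are GD trajectories that eventually satisfy $|\theta_t|\le R\kappa$ and $\lambda_1(H_t)\le2+s\kappa$. Then some $z\in Z$ satisfies
$$M+\mathcal A(z)\preceq sI,\qquad z^\top Dz\le\frac{N\,(2s^2+N\|D\|)}{\beta}.$$

Proof in App. D. The right side depends neither on $R$ nor on the dimension. If lowering the surplus to $s\kappa$ costs more loss than this, GD must repeatedly leave the neighborhood or exceed that surplus.

## 6. Conclusion

In an output layer with whitened features and a small surplus $\mu\ge\kappa$, instabilities substantially flatten only $O(\mu/\kappa)$ directions. Any further unstable directions are contained without being flattened. Rotation, which Wang and Roberts propose as the route to flatter regions, can therefore also take the place of flattening.

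The main theorem needs the squared loss, whitened features and centered labels. The admissible surplus is a small constant that we have not computed. For a trained backbone, the theorem compares output layers on the same feature sequence and does not control which features are learned. Theorems 4.1 and 5.2 are near-threshold results, and we make no claim about generalization. Whether finite capacity contributes to the much larger surpluses measured in language models [6] remains open.

## Appendix A. Related Works

**Self-stabilization and central flows.** Damian et al. [3] analyze one unstable eigenvalue. Cohen et al. [4] derive the central flow heuristically for several. Berthier [5] derives it formally in a sharp-valley limit, obtains a self-stabilization system for several eigenvalues, and explains why its fluctuations persist. Our limiting equations (6) and (8) are damped systems of that type. Rigorous averaging results appear in [7]. Our results do not conflict with these fixed-dimension limits, but show that they cannot be uniform in the dimension.

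**Sharpness above the threshold.** The closest work is Chen et al. [6], who measure persistent supercritical sharpness and strong Hessian rotation in language models. For logistic regression on two examples, they construct trajectories with arbitrarily large sharpness over any prescribed finite horizon. Our surplus is much smaller. However, it lasts forever, occurs from every admissible initialization, involves arbitrarily many eigenvalues and, for frozen features, survives time averaging.

Islamov et al. [11] explain an upward bias in measured sharpness heuristically, through fluctuations among several eigenvalues. Results that place the curvature *along the step* near $2/\eta$ [9, 10] do not bound the largest eigenvalue from above. Catapult analyses [12, 13] describe instabilities that end through a drop in curvature.

**Techniques.** The potential $\Phi$ is in the spirit of the resolvent barriers of Batson, Spielman and Srivastava [15]. Lemma B.3 is motivated by the balance between adjacent layers [16]. The Toda equations and their link with tridiagonal matrices are classical [17, 18]. Our Lyapunov function for them is of Volterra type [19], and the reduction near a group orbit follows Krupa [20].

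## Appendix B. Proofs for Section 3

### Proof Outline

Lemma B.1 bounds $\Phi_t$ and time sums of the squared residual $r_t=W_tx_t$. Lemma B.2 makes the residual bound pointwise. Lemma B.3 prevents the bias from accumulating where $W_t$ is nearly singular. A bootstrap then closes the estimates.

Throughout, $\mu\le1/4$, $q_t=|x_t|^2$, and a prime denotes time $t+1$. Constants depend only on $\vartheta$, with $\vartheta=1$ for frozen features.

The lemmas concern a time interval $\mathcal I$, starting at $t_0$ and possibly infinite, on which
$$\|W_t\|^2\le2+\bar s,\qquad q_t\le Q,\qquad\text{where }0\le\bar s\le\mu.$$
In particular, $\|W_t\|,\|W_t^*\|\le3/2$. Set
$$\gamma=\bar s+\kappa+\sqrt{\kappa\mu}+Q,\qquad\Lambda=2+\bar s+6\gamma,\qquad P_t=\Lambda-K_t,\qquad\Phi_t=x_t^\top P_t^{-1}x_t,$$
and assume that $\gamma$ is below a sufficiently small constant. On $\mathcal I$ we have $P_t\succeq6\gamma$, $\Phi_t\le1/6$ and $|x'|\le(1+\gamma)|x|$.

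### Auxiliary Results

**Lemma B.1 (Barrier inequality).** There is $C_1\ge1$ such that, for consecutive times in $\mathcal I$,
$$\Phi'\le\Phi-\Phi^2-|r|^2+(C_1\gamma)^2.$$

*Proof.* Let $E=I-xx^\top/\rho$, so that $\|E\|\le1$ and $W'=\rho WE+\kappa W^*_t$. Define
$$\tilde P=\Lambda-EKE=EPE+c\,xx^\top,\qquad c=\Lambda(2\rho-q)/\rho^2\ge3.$$
Convexity of $W\mapsto|Wv|^2$ gives $K'\preceq\rho EKE+\kappa(2+\mu)$. Since $\tilde P\succeq6\gamma$ and $\kappa\mu\le\gamma^2$,
$$P'\succeq\rho\tilde P-\kappa\mu\succeq(1-2\gamma)\tilde P.$$

Put $y=(I-K)x+2\Phi x$. Then $x'=Ey+\zeta x$, where
$$\zeta=(x\cdot y)/\rho-2\Phi-\omega,\qquad|\zeta|\le2\Phi+C\gamma.$$
With $B=[\,EP^{1/2},\ \sqrt c\,x\,]$, we have $\tilde P=BB^\top$ and $x'=B\,(P^{-1/2}y,\ \zeta/\sqrt c)$. The matrix $B^\top(BB^\top)^{-1}B$ is an orthogonal projection, so
$$(1-2\gamma)\Phi'\le x'^\top\tilde P^{-1}x'\le y^\top P^{-1}y+\zeta^2/3.$$

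Write $y=Px-ax$ with $a=\Lambda-1-2\Phi$. Using $x^\top Px=\Lambda q-|r|^2$, $\Lambda-2a\le4\Phi$ and $0\le a\le1-2\Phi+7\gamma$, we get
$$y^\top P^{-1}y=(\Lambda-2a)q-|r|^2+a^2\Phi\le\Phi-4\Phi^2+4\Phi^3-|r|^2+C\gamma\Phi.$$
Now $4\Phi^3\le\frac23\Phi^2$ and $\zeta^2/3\le\frac43\Phi^2+C\gamma\Phi+C\gamma^2$. Therefore
$$(1-2\gamma)\Phi'\le\Phi-2\Phi^2-|r|^2+C\gamma\Phi+C\gamma^2.$$
Dividing by $1-2\gamma$ only changes $C$. Finally, use $C\gamma\Phi\le\Phi^2+C^2\gamma^2/4$. ∎

The function $\Phi-\Phi^2$ increases on $[0,1/2]$. Hence the bound $\Phi\le C_1\gamma$ is preserved, and $\limsup_t\Phi_t\le C_1\gamma$ if $\mathcal I$ is infinite.

**Lemma B.2 (Pointwise residual bound).** Let $A\ge1$, $A^2\gamma\le1$ and $\ell=\lceil1/(A^2\gamma)\rceil$. Suppose $\Phi_t\le2C_1\gamma$ on $\mathcal I$. There is $C_2\ge1$, independent of $A$, such that
$$|r_t|\le R:=C_2\big(A\gamma+\sqrt Q/A^2\big)$$
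for all $t\in\mathcal I$ with $t\ge t_0+\ell$. If $|r_{t_0}|\le2\gamma$, this holds on all of $\mathcal I$.

*Proof.* By (1),
$$r'=(I-\omega-WW^\top)r-(x\cdot x')r+\kappa(W^*_t-W)x',$$
so $|r'|\le(1+2\gamma)|r|+3\gamma\sqrt Q$.

Sum Lemma B.1 over the $\ell$ steps before $t$. At one of them, say $u$, we have $|r_u|^2\le2C_1\gamma/\ell+(C_1\gamma)^2\le CA^2\gamma^2$. If $t<t_0+\ell$, use $u=t_0$ instead. Since $\ell\gamma\le2/A^2$, iterating from $u$ gives $|r_t|\le e^4(|r_u|+6\sqrt Q/A^2)$. ∎

**Lemma B.3 (No accumulation of bias).** Let $\Theta=6/\vartheta$. If $|r_t|\le R$ and $|x_t|\ge\Theta R$ on $[t_1,t_2]\subset\mathcal I$, then
$$q_{t_2}+\sum_{t=t_1}^{t_2-1}|r_t|^4\le q_{t_1}+5R\sqrt Q.$$

*Proof.* Define $\Delta_{t_1}=0$, $\Delta'=\rho\Delta-rx^\top$ and $g=\Delta-\Delta'=\kappa\Delta+rx^\top$. Then $\|\Delta\|_F\le R\sqrt Q/\kappa$ and $\|g\|_F\le2R\sqrt Q\le1$.

The matrix $V=W-\Delta$ satisfies $V'=\rho V+\kappa W_t^*$. Its increment $F=V'-V$ obeys $\|F_t\|\le3\kappa$, and $\|F_t\|\le3\kappa\rho^{t-t_1}$ for frozen features. Also $W'=W-g+F$.

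**Step 1: An energy identity.** We have
$$x'=(1-\omega)x-W^\top r,\qquad r'=(1-\omega)r-WW^\top r+(F-g)x'.$$
The terms $|W^\top r|^2$ cancel in the sum
$$q'-q+r\cdot(r+r')=-\omega(2-\omega)q+\omega|r|^2+r^\top(F-g)x'.$$
Furthermore,
$$r\cdot(r+r')=\tfrac12|r+r'|^2+\tfrac12\big(|r|^2-|r'|^2\big),$$
$$r^\top gx=\langle g,g-\kappa\Delta\rangle=(1-\tfrac\kappa2)\|g\|_F^2+\tfrac\kappa2\big(\|\Delta'\|_F^2-\|\Delta\|_F^2\big).$$
Thus $\Xi=q-\frac12|r|^2+\frac\kappa2\|\Delta\|_F^2$ satisfies
$$\Xi'-\Xi=-\tfrac12|r+r'|^2-(1-\tfrac\kappa2)\|g\|_F^2+r^\top gW^\top r+r^\top Fx'-\omega\big[(2-\omega)q-|r|^2-r^\top gx\big].$$
The bracket is at least $q$, because $|r|\le|x|/6$. Also $|r^\top gW^\top r|\le\frac14\|g\|_F^2+3|r|^4$. Hence
$$\Xi'-\Xi\le-\tfrac12|r+r'|^2-\tfrac12\|g\|_F^2+3|r|^4+\big(R\|F\|\,|x'|-\omega q\big).\tag{3}$$
For frozen features, the last term sums to at most $3R\sqrt Q$. Otherwise, it is at most $6\kappa R|x|-\vartheta\kappa|x|^2\le0$.

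**Step 2: Absorbing the quartic term.** The definitions give
$$g'-\rho g=r'x'^\top-rx^\top=(r+r')x'^\top-r(x+x')^\top.$$
Since $|x+x'|=|(2-\omega)x-W^\top r|\ge9|r|$ and $|x'|\le1$, we obtain $9|r|^2\le|r+r'|+\|g\|_F+\|g'\|_F$. Therefore
$$4|r|^4\le\tfrac14\big(|r+r'|^2+\|g\|_F^2+\|g'\|_F^2\big).$$
Summing this together with (3) yields
$$\Xi_{t_2}+\sum_{t=t_1}^{t_2-1}|r_t|^4\le\Xi_{t_1}+\tfrac14\|g_{t_2}\|_F^2+3R\sqrt Q.$$
To finish, use $\Xi_{t_1}\le q_{t_1}$, $\Xi_{t_2}\ge q_{t_2}-R^2/2$ and $R\le\sqrt Q\le1$. ∎

### Main Proof of Theorem 3.2

Suppose $|r_t|\le R$ on a subinterval of $\mathcal I$, and $|x_u|<\Theta R$ at some time $u$ in it. For any later $t$ in that subinterval, apply Lemma B.3 after the last such $u\le t$. This gives
$$q_t\le4\Theta^2R^2+5R\sqrt Q\le(4\Theta^2+50)R^2+Q/8.$$
Take $R$ from Lemma B.2, and fix $A$ so large that this implies
$$q_t\le C_3\gamma^2+Q/4\tag{4}$$
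for a constant $C_3\ge1$. We choose $\delta_0$ after $A$ and $C_3$.

**(i)** Put $\delta=\mu+\kappa$, $\bar s=\mu$ and $Q=36C_3\delta^2$. For small $\delta_0$ we have $\delta\le\gamma\le3\delta$, and all the smallness requirements above hold.

Suppose $T\ge1$ is the first time with $q_T>Q/2$. For $t<T$ we have $\|W_{t+1}\|\le\rho\|W_t\|+\kappa\|W_t^*\|$, so $\|W_t\|^2\le2+\mu$ up to time $T$. Also $q_T\le(1+\delta)^2q_{T-1}\le Q$. The lemmas therefore apply on $[0,T]$.

By (C3), $\Phi_0\le\gamma$, $|r_0|\le2\gamma$ and $|x_0|<\Theta R$. Now (4) gives $q_T\le9C_3\delta^2+Q/4=Q/2$, a contradiction. Both bounds in (i) follow.

**(ii)** Subtracting the recursions gives
$$W_t-\hat W_t=-\sum_{u<t}\rho^{t-1-u}r_ux_u^\top,\qquad\|r_ux_u^\top\|_1\le\tfrac32q_u.\tag{5}$$
With (i), this proves the nuclear norm bound. Cauchy interlacing gives $\lambda_i(\eta H_t)\ge\lambda_i(K_t)$. Mirsky's inequality bounds the $\ell^1$ distance between the ordered singular values of two matrices by the nuclear norm of their difference [22]. All singular values here are at most $3/2$, so $\mathcal F_t\le3\|W_t-\hat W_t\|_1$.

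**(iii)** If $r_t\to0$, then $\mathcal F_t\to0$ by (5). Otherwise, let
$$s_\infty=\limsup_t(\|W_t\|^2-2)_+\le\min(s,\mu),\qquad Q_\infty=\limsup_tq_t.$$
For small $\varepsilon>0$, apply the lemmas on a sufficiently late half-line, with $\bar s=\min(s_\infty+\varepsilon,\mu)$ and $Q=Q_\infty+\varepsilon$. Eventually $\Phi_t\le2C_1\gamma$, and then $|r_t|\le R$.

If $|x_t|\ge\Theta R$ held from some time on, Lemma B.3 would force $r_t\to0$. So (4) holds for all large $t$. Letting $\varepsilon\to0$ gives
$$\tfrac34Q_\infty\le C_3\big(s_\infty+\kappa+\sqrt{\kappa\mu}+Q_\infty\big)^2.$$
By (i), $2C_3Q_\infty\le1/4$ for small $\delta_0$. Hence $Q_\infty\le C(s^2+\kappa\mu+\kappa^2)$, and (5) completes the proof. ∎

### Proof of Corollary 3.3

**(a)** Each $i\le m$ with $\lambda_i(\eta H_t)\le2+\mu/4$ contributes at least $\mu/4$ to $\mathcal F_t\le C\mu^2/\kappa$. For frozen features, all late iterates lie in the convex set $\|W-W^*\|_1\le C\mu^2/\kappa$, and the same count applies throughout that set.

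**(b)** If $s<\mu/4$, Theorem 3.2(iii) gives $m\mu/4\le C(s^2/\kappa+2\mu)$. Rearranging proves the claim for $m$ above a constant.

**(c)** We have
$$2\eta^2(\mathcal L-\min\mathcal L)=|r|^2+\omega q+\kappa\|W-W^*\|_F^2.$$
The upper bound follows from Theorem 3.2 and $\|W-W^*\|_F^2\le3\|W-W^*\|_1$. On the stable set, $\|W\|^2\le2$. Mirsky's inequality in the Frobenius norm then gives $\|W-W^*\|_F^2\ge m(\sqrt{2+\mu/2}-\sqrt2)^2\ge m\mu^2/36$. ∎

## Appendix C. Proofs for Section 4

### Proof Outline

Write $x=\kappa\xi/2$ and $W=W^*+\kappa\Gamma$, and set
$$Y=N+\sqrt2(\Gamma+\Gamma^\top),\qquad S=\Gamma-\Gamma^\top.$$
Then $K=2+\kappa Y+O(\kappa^2)$. Let $T_\kappa$ be one GD step followed by $\xi\mapsto-\xi$. By (1), $T_\kappa=\mathrm{id}+\kappa\mathsf f+O(\kappa^2)$, smoothly on bounded sets, where $\mathsf f$ is the vector field
$$\dot\xi=Y\xi,\qquad\dot Y=N-Y-\xi\xi^\top,\qquad\dot S=-S.\tag{6}$$
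Solutions exist for all real times, since $\frac d{dt}(\|Y\|_F^2+|\xi|^2)=2N\operatorname{tr}Y-2\|Y\|_F^2$.

Both $T_\kappa$ and (6) commute with the action $(\xi,\Gamma)\mapsto(g\xi,g\Gamma g^\top)$ of $G=O(k)$. For $0\le i\le j$, let $\mathcal O_i$ be the $G$-orbit of the point
$$o_i:\qquad\xi=\Big(\sum_{l<i}(N-l)\Big)^{1/2}e_1,\qquad Y=J_i\oplus NI_{k-i},\qquad S=0.$$
Here the sum starts at $l=0$, and $o_0$ is the minimum. We classify the solutions of (6), determine the stability of each $\mathcal O_i$, and transfer the conclusions to GD.

### Auxiliary Results

**Lemma C.1 (Limits and absence of cycles).** Let $d$ be the dimension of $\operatorname{span}(\xi,Y\xi,Y^2\xi,\dots)$ at time zero. The solution of (6) converges to $\mathcal O_{\min(d,\lceil N\rceil)}$. A solution that tends to $\mathcal O_i$ backward and to $\mathcal O_{i'}$ forward either lies in $\mathcal O_i$ or has $i<i'$.

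*Proof.* The case $d=0$ is immediate. Otherwise, the Lanczos construction gives a $k\times d$ isometry $V$ with
$$\xi=\sqrt{u_0}\,Ve_1,\qquad Y=VJV^\top\oplus Y_\perp.$$
Here $J$ is tridiagonal, with diagonal $\alpha_1,\dots,\alpha_d$ and positive off-diagonal entries $\sqrt{u_l/2}$. Let $\Omega$ be the skew-symmetric matrix agreeing with $J$ below the diagonal. Substitution shows that (6) is solved by
$$\dot V=V\Omega,\qquad\dot Y_\perp=N-Y_\perp,\qquad\dot u_0=2\alpha_1u_0,\qquad\dot J=[J,\Omega]+N-J-u_0e_1e_1^\top.$$
With $\alpha_0=-1$ and $u_d=0$, the last two equations form a damped Toda system:
$$\dot\alpha_l=N-\alpha_l+u_l-u_{l-1}\ \ (1\le l\le d),\qquad\dot u_l=2u_l(\alpha_{l+1}-\alpha_l-1)\ \ (0\le l<d).\tag{7}$$
In particular, $d$ is constant in time. Define
$$\alpha_l^*=\min(l-1,N),\qquad u_l^*=\sum_{n=l}^{d-1}(N-n)_+,\qquad c_l=1-\alpha^*_{l+1}+\alpha_l^*.$$
Then $c_l\ge0$ and $c_lu_l^*=0$. In the variables $p_l=\alpha_l-\alpha_l^*$ and $v_l=u_l-u_l^*$, system (7) reads
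$$\dot p_l=-p_l+v_l-v_{l-1},\qquad\dot u_l=2u_l(p_{l+1}-p_l-c_l),\qquad p_0=v_d=0.$$
Summation by parts gives
$$\mathcal E=\sum_{l=1}^dp_l^2+\sum_{l=0}^{d-1}(u_l-u_l^*\log u_l),\qquad\dot{\mathcal E}=-2\sum_lp_l^2-2\sum_lc_lu_l.$$

Allow $u_l=0$ whenever $u_l^*=0$. Then $\mathcal E$ has compact sublevel sets and a unique minimum at $(\alpha^*,u^*)$. On an invariant set with $p\equiv0$, we have $v_{l-1}=v_l$ for all $l$, and so $v=0$. LaSalle's principle gives convergence to $(\alpha^*,u^*)$, which proves the first claim.

For the second claim, lower semicontinuity of rank gives $i\le d$, hence $i\le\min(d,\lceil N\rceil)=i'$. Suppose $i=i'$. At both ends, uniqueness of the Lanczos construction determines the first $i$ steps, forces $u_i=0$, and leaves the trailing block $NI$. Thus $\mathcal E$ tends to its minimum at both ends and is constant. Moreover, $S$ and $Y_\perp-N$ are multiples of $e^{-t}$ that are bounded backward, so they vanish. The solution lies in $\mathcal O_i$. ∎

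On $\mathcal O_i$ the flow is a rotation, generated at $o_i$ by $\Omega_i\oplus0$. Testing the equation $\dot J=0$ against a unit eigenvector $v$ of $J_i$, with eigenvalue $\lambda$, gives $N-\lambda=u_0^*v_1^2$. Eigenvectors of an irreducible tridiagonal matrix have $v_1\ne0$, so $J_i\prec N$.

**Lemma C.2 (Stability).** Linearize (6) at $o_i$ in the rotating frame, modulo the tangent space of $\mathcal O_i$. The resulting map has the eigenvalue $N-i$ on a subspace of dimension $k-i$. All its other eigenvalues have negative real part.

*Proof.* The linearization splits into blocks. On $S$ and on the trailing $(k-i)\times(k-i)$ block of $Y$, all real parts equal $-1$.

On the leading block, modulo rotations, we obtain the linearization of (7) with $d=i$, where $u_l^*>0$ for all $l<i$. The form $\sum p_l^2+\sum v_l^2/(2u_l^*)$ has derivative $-2\sum p_l^2$. LaSalle's principle shows that this linear system is asymptotically stable.

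Each of the $k-i$ remaining coordinates contributes a component $\zeta$ of $\xi$ and a column $y\in\mathbb R^i$ of $Y$, with
$$\dot\zeta=N\zeta+\xi\cdot y,\qquad\dot y=-y-\zeta\xi-\Omega_iy.$$
This block has dimension $i+1$ and trace $N-i$. Rotations mixing this coordinate with $\mathbb R^i$ span an invariant subspace tangent to $\mathcal O_i$. Its dimension is $i$, because $J_i-N$ is invertible. On it, the linearization is the commutator with $\Omega_i\oplus0$, which has trace zero. The remaining eigenvalue is therefore $N-i$. ∎

Since $N$ is not an integer, every $\mathcal O_i$ is hyperbolic in this sense, and only $\mathcal O_j$ is stable.

**Lemma C.3 (Local behavior of GD).** Each $\mathcal O_i$ has a neighborhood, independent of small $\kappa$, with the following properties. It contains no larger invariant set of (6). For $i<j$, the points whose $T_\kappa$-trajectory stays in it form a null set. For $i=j$, every such trajectory converges exponentially to a rigidly rotating trajectory within $O(\kappa)$ of $\mathcal O_j$.

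*Proof.* The stabilizer of $o_i$ is $G_i=O(k-i)$. Let $\mathfrak m$ be the orthogonal complement of its Lie algebra in $\mathfrak{so}(k)$, and let $\mathcal V$ be the normal space of $\mathcal O_i$ at $o_i$. The map $(a,v)\mapsto e^a(o_i+v)$ is a $G_i$-equivariant local diffeomorphism on $\mathfrak m\times\mathcal V$. Hence
$$T_\kappa(o_i+v)=e^{a_\kappa(v)}(o_i+\tau_\kappa(v)),\qquad\tau_\kappa=\mathrm{id}+\kappa\mathsf f_{\mathcal V}+O(\kappa^2)\ \text{ in }C^1.$$
Here $\mathsf f_{\mathcal V}(0)=0$, and $D\mathsf f_{\mathcal V}(0)$ is the map of Lemma C.2. The implicit function theorem, applied to $(\tau_\kappa-\mathrm{id})/\kappa$, gives a locally unique fixed point $v_\kappa=O(\kappa)$. By uniqueness, $G_i$ fixes it. Also $a_\kappa(v_\kappa)=\kappa(\Omega_i\oplus0)+O(\kappa^2)$.

Hyperbolicity provides a quadratic form $\mathcal Q$ whose derivative along the linear flow is at least $2|v|^2$. It is negative definite for $i=j$ and has a positive direction for $i<j$. On a small ball independent of $\kappa$,
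$$\mathcal Q(\tau_\kappa v-\tau_\kappa\tilde v)-\mathcal Q(v-\tilde v)\ge\kappa|v-\tilde v|^2.$$
Taking $\tilde v=v_\kappa$ shows that every trajectory staying in the ball converges to $v_\kappa$. The corresponding inequality for the flow shows that $\mathcal O_i$ is an isolated invariant set.

If two trajectories stay in the ball, the value of $\mathcal Q$ on their difference increases to zero, so it is initially nonpositive. For $i<j$, each line in a fixed positive direction of $\mathcal Q$ therefore contains at most one staying point. By Fubini's theorem, these points form a $G_i$-invariant null subset of $\mathcal V$. Finitely many translates of the chart cover $\mathcal O_i$, so the corresponding set in the full space is null.

For $i=j$, the convergence is exponential. Write the trajectory as $g_t(o_j+v_t)$, with $g_{t+1}=g_te^{a_\kappa(v_t)}$. Then $g_te^{-ta_\kappa(v_\kappa)}$ converges exponentially, which gives the rotating trajectory. ∎

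### Main Proof of Theorem 4.1

We use two facts from [21, Lemma 2.1 and Theorem 3.2] about a continuous map of a metric space.

- The limit set of a precompact orbit is internally chain transitive.
- Suppose every fixed point is an isolated invariant set, there is no cyclic chain of fixed points, and every precompact orbit converges to a fixed point. Then every compact internally chain transitive set is a fixed point.

By Lemmas C.1 and C.3, the second fact applies to the time-one map $\psi$ of (6) on the quotient by $G$. Its fixed points are the $\mathcal O_i$.

By Theorem 3.2, all limit sets of admissible GD trajectories lie in one ball in $(\xi,\Gamma)$, independent of $\kappa$. On this ball, $T_\kappa^{\lfloor1/\kappa\rfloor}\to\psi$ uniformly.

Take any sequence of admissible trajectories with $\kappa\to0$, and their limit sets under $T_\kappa^{\lfloor1/\kappa\rfloor}$ in the quotient. By uniform convergence, each Hausdorff limit of these sets is invariant and internally chain transitive for $\psi$. It is therefore a single $\mathcal O_i$. The intermediate iterates follow the flow, which preserves $\mathcal O_i$. Consequently, for small $\kappa$, every admissible trajectory eventually stays in one of the neighborhoods of Lemma C.3.

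The GD map is polynomial, and its Jacobian is nonsingular at $(x,W)=(0,0)$. Its critical set is thus null, and preimages of null sets are null. Almost every admissible initialization therefore has $i=j$. Undoing the sign change in $T_\kappa$ proves (i).

The point $o_j+v_\kappa$ is fixed by $O(k-j)$. It therefore has $\xi\in\mathbb R^j$ and $\Gamma=\Gamma_1\oplus cI_{k-j}$. One GD step multiplies $c$ by $\rho$. The rotation $e^{a_\kappa(v_\kappa)}$ commutes with $O(k-j)$ and leaves $c$ unchanged. Hence $c=0$. Moreover, $\Gamma_1=(J_j-N)/(2\sqrt2)+O(\kappa)$ is invertible. This proves (ii).

The blocks of $\eta H$ other than $K$ are $O(\kappa)$, while $K=2+O(\kappa)$. The top $k$ eigenvalues of $\eta H$ thus equal those of $K$ up to $O(\kappa^2)$. It follows that $\lim_t\mathcal F_t=\kappa\operatorname{tr}(N-J_j)+O(\kappa^2)$, which is (iii). ∎

### Proof of (2)

For $\chi>1$, use part (ii). For $\chi<1$, we have $s/\mu\to\lambda_1(J_k)/N$ as $\kappa\to0$. At index $l=\tau N$, the diagonal entry of $J_k/N$ plus twice the off-diagonal entry converges uniformly to
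$$\tau+\sqrt{(1-\tau)^2-(1-\chi)^2},\qquad0\le\tau\le\chi.$$
This function is nonincreasing, with maximum $\sqrt{\chi(2-\chi)}$. Gershgorin's theorem gives the upper bound on $\lambda_1(J_k)/N$. A test vector that is constant on the first $\lfloor\sqrt N\rfloor$ coordinates and zero elsewhere gives the lower bound. ∎

## Appendix D. Proof of Theorem 5.2

**Step 1: The limiting equation.** Since the origin is a local minimum, $D\succeq0$ and $\nabla^3\mathcal L(0,0)$ vanishes on $Z\times Z\times Z$. In the variable $\phi=\theta/\kappa$, GD reads
$$\phi'=T\phi-\kappa\mathsf g(\phi)+O(\kappa^2),$$
where
$$T=I-\nabla^2\mathcal L(0,0),\qquad\mathsf g(\phi)=\partial_\kappa\nabla^2\mathcal L(0,0)\phi+\tfrac12\nabla^3\mathcal L(0,0)[\phi,\phi].$$
The map $T$ is a strict contraction on $(X\oplus Z)^\perp$, so that component of $\phi_t$ is eventually $O(\kappa)$. Two steps give $\phi''=T^2\phi-\kappa\big(T\mathsf g(\phi)+\mathsf g(T\phi)\big)+O(\kappa^2)$. On $X\oplus Z$ we have $T(x,z)=(-x,z)$. Thus $(x,z)$ advances in two steps by $2\kappa(\dot x,\dot z)+O(\kappa^2)$, where
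$$\dot x=Yx,\qquad\dot z=-Dz-w,\qquad Y=M+\mathcal A(z),\qquad w=\tfrac12\mathcal A^*(xx^\top).\tag{8}$$
Average the compression of the Hessian to $X$ over two consecutive iterates. The terms linear in $x$ cancel, so $Y\preceq s+O(\kappa)$ at late times.

Take a weak limit of the time averages of $(x_t,z_t)$, and then a weak limit as $\kappa\to0$. We obtain a compactly supported probability measure with $Y\preceq s$ on its support. Write $\mathbb E$ for its expectation. By telescoping, the derivative of every polynomial along (8) has mean zero.

**Step 2: Moment identities.** Apply this to $|x|^2$, $|z|^2$ and $z^\top Dz$:
$$\mathbb E\,x^\top Yx=0,\qquad\mathbb E\,z^\top Dz=\tfrac12\mathbb E\,x^\top Mx\le\tfrac N2\mathbb E|x|^2,\qquad\mathbb E\,\dot z^\top Dz=0.\tag{9}$$
The derivative of $x^\top Yx$ is $2|\dot x|^2+2\dot z\cdot w$. The derivative of $|\dot x|^2+|\dot z|^2$ is $2x^\top Y^3x-2\dot z^\top D\dot z$. Hence
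$$\mathbb E|\dot z|^2=\mathbb E|\dot x|^2,\qquad\mathbb E\,x^\top Y^3x\ge0.$$

**Step 3: The oscillation moves no faster than the surplus.** On the support,
$$0\preceq(s-Y)(s+Y)^2=s^3+s^2Y-sY^2-Y^3.$$
For $s>0$, evaluating at $x$ and averaging gives $\mathbb E|\dot x|^2\le s^2\,\mathbb E|x|^2$. For $s=0$, the same bound follows from $Y\preceq0$ and $\mathbb E\,x^\top Yx=0$.

**Step 4: The budget.** Since $|w|^2\ge\beta|x|^4/4$, the previous steps give
$$\tfrac\beta4\big(\mathbb E|x|^2\big)^2\le\mathbb E|w|^2=\mathbb E|\dot z|^2+\mathbb E|Dz|^2\le\big(s^2+\tfrac12N\|D\|\big)\mathbb E|x|^2.$$
By (9), $\mathbb E\,z^\top Dz\le N(2s^2+N\|D\|)/\beta$. Some point of the support satisfies this bound, and it also satisfies $M+\mathcal A(z)\preceq sI$. ∎
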